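\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}

\title{When Log Probabilities Force Prefix Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rege's taxonomy of generator access places generated-token log probabilities among the interfaces without prefix control. We ask whether a generator can be stuck there: cheap to run from the root with log probabilities, yet infeasible to resume from a prefix, even for its owner. We answer this in the random-oracle model, for generators that read $T$ cells of a random table. Suppose the reported cumulative log probabilities are accurate to $\pm\xi$, except at $\delta$ prefixes per rollout on average. For fixed $\xi>0$, horizon $H$, and vocabulary size $K\le\mathrm{poly}(H)$, the answer changes at
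\[
\delta=\Theta\bigl((KH)^{-\lfloor e^{2\xi}\rfloor}\bigr).
\]
Below this threshold, every generator is close in total variation to one that supports chosen-prefix sampling with $O(KH^4T^2)$ reads per token. Above it, a generator that reads a single cell can require $2^{\Omega(H)}$ reads to resume.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Tree search and many post-training methods take a partial response and continue it afresh. Rege \cite{Rege} calls this ability prefix control and shows that withholding it can make post-training exponentially more expensive. The loss persists when each root-start rollout comes with its generated-token log probabilities. For a plain autoregressive network, withholding control is a decision of the provider, who could always resume from a prefix. For a system with latent state, such as a hidden plan or a retrieved record, resuming means sampling that state from its posterior, and the provider may be unable to do it. Can such a system still report its log probabilities? Or must anyone who can report them also be able to reset?

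An example shows why there might be a connection. A program draws a secret $x$, prints a random hash of $x$ one bit at a time, and then prints $x$. Resuming after the hash requires inverting it. Early in the rollout, many secrets match the prefix, and the program can safely report probability $1/2$ for each bit. Late in the rollout, only $x$ matches, and it can report probability $1$. In between, a handful of secrets match, the program does not know how many, and its reports go wrong. We show that every generator whose hardness comes from unstructured randomness has such a weak point, and we determine how well it can be concealed.

Two quantities describe the reports. The tolerance $\xi$ is the error allowed in the cumulative log probability of a prefix. The misreport rate $\delta$ is the expected number of prefixes in a rollout at which this tolerance is exceeded. Table~\ref{tab:main} gives the resulting costs.

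\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
What the generator can supply & Worst-case reads per reset query\\
\midrule
Exact scores of arbitrary complete responses & $2^{\Omega(H)}$\\
Generated-token log probabilities with $\delta\le C(KH)^{-k}$ & $2^{\Omega(H)}$\\
Generated-token log probabilities with $\delta\le c(KH)^{-k}$ & $O(KH^4T^2)$\\
\bottomrule
\end{tabular}
\caption{The cost of prefix control at total variation error $1/5$. Here $\xi>0$ is fixed, $k=\lfloor e^{2\xi}\rfloor$, $K\le\mathrm{poly}(H)$, and $c<C$ are positive constants.}
\label{tab:main}
\end{table}

The threshold has a simple meaning in the example. A single report is within tolerance of all the counts $1,\dots,k$, so it fails only when $k$ further secrets match by accident. A rare token can cut the expected number of accidental matches by a factor of order $KH$ in one step, and a typical rollout contains no token that does better. The chance of failure is then of order $(KH)^{-k}$.

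We prove the result in three steps. First, accurate reports imply that an observer who reads few cells can track the probability of the growing prefix. Second, a random walk on the prefix tree turns the observer's estimates into a chosen-prefix sampler. Third, a refinement of the hash example meets the threshold up to a constant factor.

Two lines of work are close to this question. One characterizes the distributions that can be sampled token by token \cite{VZ,Arnon}. The other shows that one-way permutations cannot be built from a random oracle \cite{Rudich,KSS}. A one-way permutation $\pi$ gives a generator $(\pi(x),x)$ with exact log probabilities and no resets. Our theorem extends the impossibility from this one form of generator to arbitrary ones, whose probabilities may depend on the oracle and need only be reported approximately and on average.

Section~\ref{sec:setup} sets up the model. Sections~\ref{sec:tracking}, \ref{sec:reset}, and \ref{sec:sharp} carry out the three steps. The appendices contain the proofs.

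\section{Setup}
\label{sec:setup}

\subsection{Rollout programs}

We fix a prompt and omit it from the notation. The vocabulary is $\Sigma=\{0,\dots,K-1\}$ with $K\ge2$, and responses lie in $\Sigma^H$.

A \emph{table} $\omega=(\omega_i)_{i\in I}$ is a finite family of independent, finite-valued random cells. Its law $\nu$ is known and, without loss of generality, has full support. The number of cells is unrestricted. We count cell reads and leave computation free, as is usual for query bounds in the random-oracle model.

\begin{definition}
A rollout program draws coins from a finite set, independently of $\omega$, and adaptively reads at most $T\ge1$ cells. It outputs a response $Y\in\Sigma^H$ and real reports $\ell_1,\dots,\ell_H$. For a prefix $p$, let $M_\omega(p)$ be the probability over the coins that $Y$ begins with $p$.
\end{definition}

Thus $M_\omega(a\mid p)=M_\omega(pa)/M_\omega(p)$ is a generator in the sense of \cite{Rege}, and $\ell_t$ is meant to equal $\log M_\omega(Y_t\mid Y_{<t})$. The program need not compute its output from left to right.

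\begin{definition}
Let $s_t:=\ell_1+\dots+\ell_t$. The misreport rate at tolerance $\xi\ge0$ is
\[
\delta:=\sum_{t=1}^H\Pr\bigl(|s_t-\log M_\omega(Y_{\le t})|>\xi\bigr),
\]
where the probability is over the table and the coins.
\end{definition}

For example, if with probability $1-\delta'$ all the reports $\ell_t$ are correct to within $\xi/H$, then $\delta\le H\delta'$.

\subsection{Reset implementations}

\begin{definition}
A reset implementation of cost $Q$ is a randomized algorithm that takes any prefix $p\in\Sigma^{<H}$, reads at most $Q$ cells, and outputs a token. It may depend on the program and on $\nu$, and it keeps no state between calls. Its output laws define a generator $\widehat M_\omega$. Its error is $\E_\omega\TV(M_\omega,\widehat M_\omega)$, where the distance is between laws on $\Sigma^H$.
\end{definition}

A reset implementation is an exact $\mathsf{PrefixSample}$ oracle for $\widehat M_\omega$. It also continues typical prefixes of $M_\omega$ correctly. Indeed, drawing $t$ tokens from $M_\omega$ and the rest from $\widehat M_\omega$ gives a law within $\TV(M_\omega,\widehat M_\omega)$ of $\widehat M_\omega$. By the triangle inequality, the laws of entire continuations satisfy
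\begin{equation}
\label{eq:conditional}
\sum_{p\in\Sigma^t}M_\omega(p)\,\TV\bigl(M_\omega(\cdot\mid p),\widehat M_\omega(\cdot\mid p)\bigr)\le2\,\TV(M_\omega,\widehat M_\omega).
\end{equation}
Each typical prefix may have exponentially small reachability, so rerunning the program until the prefix recurs is no substitute.

Throughout, $k:=\lfloor e^{2\xi}\rfloor$. The letter $C$ denotes a constant that may change from line to line and, unless stated otherwise, depends only on $\xi$.

\section{Tracking prefix probabilities}
\label{sec:tracking}

Fix $\eps\in(0,1/2]$ and set
\[
\eta:=\frac{\eps^5}{HT},\qquad
L:=\Bigl\lceil\frac{HT^2}{\eps^7}\Bigr\rceil,\qquad
\Delta:=\eps^2+\frac{\xi}{\log(1/\eps)}.
\]
Algorithm~\ref{alg:estimate} follows a prefix and reads the cells that the program is likely to have read. This is the heavy-query strategy of Impagliazzo and Rudich \cite{IR} and of Barak and Mahmoody \cite{BM}. A \emph{view} $v$ is a partial assignment of cells, and $\omega\sqsupseteq v$ means that $\omega$ agrees with it. A cell outside $v$ is \emph{heavy} at $(p,v)$ if the program reads it with probability at least $\eta$, given that $Y$ begins with $p$ and $\omega\sqsupseteq v$. If that event has probability zero, no cell is heavy.

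\begin{algorithm}[ht]
\caption{Estimating the probability of a prefix $p$}
\label{alg:estimate}
\begin{algorithmic}[1]
\STATE Let $v$ be the empty view
\FOR{$t=1$ to $|p|$}
\WHILE{$|v|<L$ and some cell is heavy at $(p_{\le t},v)$}
\STATE Read the first such cell and add it to $v$
\ENDWHILE
\ENDFOR
\STATE Return $A_\omega(p):=\E_{\omega'\sim\nu}[M_{\omega'}(p)\mid\omega'\sqsupseteq v]$
\end{algorithmic}
\end{algorithm}

Let $Z_t:=M_\omega(Y_{\le t})/A_\omega(Y_{\le t})$ be the factor by which the estimate falls short along a rollout. In the hash example it grows exponentially large. Accurate reports prevent this.

\begin{theorem}
\label{thm:tracking}
Fix $\xi\ge0$. There is a constant $B=B(\xi)$ such that every rollout program with $\delta\le\eps^{2k+2}(KH)^{-k}$ satisfies
\[
\Pr\Bigl(\max_{t\le H}Z_t>B\Bigr)\le C\eps^2
\qquad\text{and}\qquad
\E\min(Z_H,B)\le1+C\Delta.
\]
\end{theorem}

The proof takes $k+1$ independent runs that produce the same prefix and writes the cell values they saw into one fresh table. Once the heavy cells are known, these runs rarely interfere, so the probability masses that they add to the prefix accumulate. Each run nevertheless makes the report it would have made alone. If the added masses are large, some report must be wrong.

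This is a contradiction only if the modified table is not too unlikely. The argument therefore excludes values of $Z_t$ between a constant and roughly $\delta^{-1/k}$, and says nothing about larger values. But $Z_0=1$, and in a typical rollout no token multiplies $Z_t$ by much more than $KH$. When $\delta^{-1/k}$ is well above $KH$, the ratio cannot cross the excluded interval.

\section{From prefix estimates to resets}
\label{sec:reset}

Sampling each token in proportion to $A_\omega(pa)$ could accumulate error at every step. We use instead a walk that may backtrack, following Sinclair and Jerrum \cite{SJ}. Give the edge from each nonempty prefix $p$ to its parent the conductance $A_\omega(p)$. Join each complete response $y$ to a sink $\partial$ by an edge of conductance $\lambda A_\omega(y)$, where $\lambda:=\eps^2/H$.

\begin{algorithm}[ht]
\caption{Sampling the next token at a prefix $p$}
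\label{alg:reset}
\begin{algorithmic}[1]
\STATE Restrict the network to $p$, its descendants, and $\partial$
\STATE Walk from $p$ for at most $\lceil H^3/\eps^3\rceil$ steps, choosing incident edges in proportion to their conductances and stopping at $\partial$
\STATE If the walk enters $\partial$ from a response $y$, return $y_{|p|+1}$
\STATE If the walk cannot move or runs out of steps, return $0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:reset}
Fix $\xi\ge0$ and $\eps\in(0,1/2]$. For every rollout program with
\[
\delta\le\frac{\eps^{2k+2}}{(KH)^k},
\]
Algorithm~\ref{alg:reset} is a reset implementation of cost $O(KH^4T^2/\eps^{10})$ and error at most
\[
C\left(\eps+\sqrt{\frac{\xi}{\log(1/\eps)}}\right).
\]
For $\xi\le1/4$, the constant $C$ can be taken to be absolute.
\end{theorem}

For $\xi\le\eps^2$ the error is $O(\eps)$. For any fixed $\xi$, the error tends to zero with $\eps$, even though the reported probabilities remain uncertain by a constant factor. Neither algorithm consults the reports. It is enough that the program is able to produce them.

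The guarantee concerns typical prefixes, and this cannot be avoided when accuracy is measured on policy. A program could hide a hard instance behind one fixed prefix of probability $2^{-H/2}$ while adding at most $H2^{-H/2}$ to its misreport rate.

\section{The threshold is sharp}
\label{sec:sharp}

We now modify the hash example so that it jumps over its weak point. Set $n:=\lfloor H/4\rfloor$, $j:=\lfloor\frac12\log_2H\rfloor$, and $d:=j-h$, where $h$ is a constant fixed in the proof.

\begin{definition}
\label{def:flag}
The flag generator has one cell for each $x\in\{0,1\}^n$. The cell has four independent fields: a uniform bucket $u(x)\in\{0,1\}^{n-j}$, a uniform word $g(x)\in\{0,1\}^d$, a uniform flag $f(x)\in\{1,\dots,K-1\}$, and a time $\tau(x)$. The time is $\infty$ with probability $1/2$ and is otherwise uniform on $\{d,\dots,n\}$.

The program draws $x$ uniformly, reads its cell, and prints $u(x)$. In each round $i=1,\dots,n$ it then prints two tokens.
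\begin{enumerate}
\item The first is a fresh fair bit, except in rounds $\tau(x)-d+1,\dots,\tau(x)$, where these tokens spell $g(x)$.
\item The second is $0$, except in round $\tau(x)$, where it is $f(x)$.
\end{enumerate}
After printing the flag $f(x)$, the program leaves the loop and prints $x$. Every response is padded with zeros to length $H$.
\end{definition}

About $\sqrt H$ secrets share a bucket, so their number is concentrated. The word raises the weight of the true secret to a small constant fraction of the bucket, which the tolerance absorbs. The time and value of the flag then eliminate the competitors in one step.

\begin{theorem}
\label{thm:lower}
Fix $\xi>0$ and $\alpha>0$. There are constants $h$ and $C$, depending on $\xi$ and $\alpha$, such that the following holds for all large $H$ and all $2\le K\le H^\alpha$. The flag generator admits reports with $T=1$ and $\delta\le C(KH)^{-k}$, and every reset implementation with error at most $1/5$ has cost at least $2^{H/5}$.
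\end{theorem}

Taking $\eps$ to be a small constant in Theorem~\ref{thm:reset} gives the other half of the threshold.

\begin{corollary}
\label{cor:threshold}
Fix $\xi>0$ and $\alpha>0$. There are constants $c,C>0$ such that, for all large $H$ and all $2\le K\le H^\alpha$:
\begin{enumerate}
\item every rollout program with $\delta\le c\,(KH)^{-\lfloor e^{2\xi}\rfloor}$ has a reset implementation of error at most $1/5$ and cost $O_\xi(KH^4T^2)$;
\item some one-read program with $\delta\le C\,(KH)^{-\lfloor e^{2\xi}\rfloor}$ has none of that error and cost below $2^{H/5}$.
\end{enumerate}
\end{corollary}

The slow decay of the error in Theorem~\ref{thm:reset} is also necessary. If $\delta\le\delta_0\le(KH)^{-2k}$ and $\delta_0$ is small, then the choice $\eps=\delta_0^{1/(4k+4)}$ gives error $O(1/\sqrt{\log(1/\delta_0)})$. The next statement matches this rate.

\begin{proposition}
\label{prop:residual}
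Fix $\xi>0$. For all large $H$ and all $\delta_0\in[2^{-H},1/H]$, there is a program with $K=2$, $T=1$, and $\delta\le\delta_0$ for which every reset implementation of cost at most $2^{H/2}$ has error $\Omega_\xi(1/\sqrt{\log(1/\delta_0)})$.
\end{proposition}

Finally, the reports at intermediate prefixes are essential. The standard example of a hash followed by its preimage (see \cite{Arnon}) gives the first row of Table~\ref{tab:main}.

\begin{proposition}
\label{prop:score}
For all large $H$, there is a one-read program for which $M_\omega(y)$ can be computed exactly from one read for every $y\in\Sigma^H$, while every reset implementation with error at most $1/5$ has cost at least $2^{H/5}$.
\end{proposition}

As interfaces, \cite{Rege} groups sequence scores with prefix control and generated-token log probabilities with plain sampling. As evidence of what the provider can do, the two change places.

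\section{Related work}
\label{sec:related}

The access models come from Rege \cite{Rege}, who studies what a learner can do through each interface. Samples that arrive with their probabilities have also been studied in distribution testing \cite{OS}. In both cases the oracle is given. We ask what else is possible for a party who can implement it.

Vadhan and Zheng \cite{VZ} relate efficient conditional sampling to pseudoentropy. Arnon et al.\ \cite{Arnon} develop this into a characterization of sequential samplers, and show that $b$ bits of private state can be removed at a cost of roughly $2^b$. Their results concern circuit size. Theorem~\ref{thm:reset} concerns reads, and removes any amount of private state at polynomial cost when the sampler can report its log probabilities.

The closest earlier result is the black-box separation of one-way permutations from one-way functions, due to Rudich \cite{Rudich} and completed by Kahn, Saks, and Smyth \cite{KSS}. Matsuda and Matsuura \cite{MM} extend it to constructions from injective one-way functions. The idea of placing disjoint certificates in one oracle comes from this line of work. In the permutation setting each output has essentially one certificate, and the combinatorial theorem of \cite{KSS} tolerates a constant error, so our theorem does not subsume it. In our setting a prefix may have exponentially many certificates with different weights, and only their total weight is reported. Theorem~\ref{thm:lower} shows that a constant error is then no longer tolerable. We know of no earlier version of either side of Corollary~\ref{cor:threshold}.

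The change of measure between a planted and an unplanted instance is standard for random constraint satisfaction problems \cite{AC}. Rohatgi et al.\ \cite{Rohatgi} bring the Sinclair--Jerrum walk to language generation and analyze it under average-case errors in the estimates. Our analysis of the walk uses the electrical facts in \cite{LP}.

\section{Conclusion}
\label{sec:conclusion}

For generators built on a random table, sufficiently reliable log probabilities imply prefix control, and the required misreport rate is of order $(KH)^{-\lfloor e^{2\xi}\rfloor}$. Independence of the cells matters, since a random permutation gives exact reports without resets. Our bounds count reads and make no claim about running time. We have not optimized the polynomial cost, and the exact threshold for vocabularies of superpolynomial size remains open.

\begin{thebibliography}{99}
\bibitem{AC} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. In \emph{FOCS}, 2008.
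\bibitem{Arnon} G.~Arnon, A.~Bogdanov, P.~Lou, G.~Malavolta, A.~Rosen, and L.~Taschin. Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615, 2026.
\bibitem{BM} B.~Barak and M.~Mahmoody-Ghidary. Merkle puzzles are optimal: an $O(n^2)$-query attack on any key exchange from a random oracle. In \emph{CRYPTO}, 2009.
\bibitem{IR} R.~Impagliazzo and S.~Rudich. Limits on the provable consequences of one-way permutations. In \emph{STOC}, 1989.
\bibitem{KSS} J.~Kahn, M.~Saks, and C.~Smyth. The dual BKR inequality and Rudich's conjecture. \emph{Combinatorics, Probability and Computing}, 20, 2011.
\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{MM} T.~Matsuda and K.~Matsuura. On black-box separations among injective one-way functions. In \emph{TCC}, 2011.
\bibitem{OS} K.~Onak and X.~Sun. Probability-revealing samples. In \emph{AISTATS}, 2018.
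\bibitem{Rege} A.~K. Rege. The role of generator access in autoregressive post-training. arXiv:2604.04855, 2026.
\bibitem{Rohatgi} D.~Rohatgi, A.~Shetty, D.~Saless, Y.~Li, A.~Moitra, A.~Risteski, and D.~J. Foster. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149, 2025.
\bibitem{Rudich} S.~Rudich. \emph{Limits on the Provable Consequences of One-Way Functions}. PhD thesis, University of California, Berkeley, 1988.
\bibitem{SJ} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 82, 1989.
\bibitem{VZ} S.~Vadhan and C.~J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. In \emph{STOC}, 2012.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:tracking}}

\subsection{Basic properties of the estimates}

Let $v_p$ be the final view of Algorithm~\ref{alg:estimate} on input $p$. For fixed $p$, the algorithm is a deterministic decision tree in $\omega$. It therefore arrives at an attainable view $v$ exactly when $\omega\sqsupseteq v$. Hence
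\begin{equation}
\label{eq:mean}
A_\omega(p)=\E[M_\omega(p)\mid v_p]
\qquad\text{and}\qquad
\E\sum_{p\in\Sigma^t}A_\omega(p)=1.
\end{equation}
The \emph{state} at time $t$ is $(Y_{\le t},v_{Y_{\le t}})$. It determines all earlier states, so the states generate a filtration $(\mathcal F_t)$. Conditioning on the state $(p,v)$ is the same as conditioning on $\{Y_{\le t}=p,\ \omega\sqsupseteq v\}$. The same holds for the intermediate views inside the while loop. A state is \emph{light} if no cell is heavy there.

\begin{lemma}
\label{lem:basic}
Let $\kappa:=\eps^2/(KH)$. With probability at least $1-2\eps^2$, the states at times $1,\dots,H$ are all light and $Z_t\le Z_{t-1}/\kappa$ for every $t$.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:estimate} on $Y$. Given the current prefix and view, each cell that it reads was read by the program with probability at least $\eta$. These cells are distinct, so $\eta\,\E|v_Y|\le T$. Thus $\Pr(|v_Y|=L)\le T/(\eta L)\le\eps^2$. When $|v_Y|<L$, all the states are light.

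The event $\{A_\omega(pa)<\kappa A_\omega(p)\}$ is determined by $v_{pa}$. By \eqref{eq:mean},
\[
\Pr\bigl(A_\omega(Y_{\le t})<\kappa A_\omega(Y_{<t})\bigr)
=\sum_{p\in\Sigma^{t-1}}\sum_{a\in\Sigma}\E\bigl[A_\omega(pa)\one\{A_\omega(pa)<\kappa A_\omega(p)\}\bigr]\le\kappa K.
\]
Sum over $t$ and use $M_\omega(Y_{\le t})\le M_\omega(Y_{<t})$.
\end{proof}

\subsection{Planting several runs}

Fix a light state $(p,v)$ of positive probability, and let $t=|p|$. Write $\nu_v$ for $\nu$ conditioned on $v$, which is again a product measure. Let $A>0$ be the estimate at this state, and put $Z(\omega):=M_\omega(p)/A$. Then $\E_{\nu_v}Z=1$.

A \emph{run} $c$ consists of the program's coins together with the cells it reads and their values. It determines the response and the reports. In this subsection we consider only runs that are compatible with $v$ and whose response begins with $p$. Let $\rho(c)$ be the probability of the coins of $c$, and let $F(c)$ be the set of cells outside $v$ that $c$ reads. Write $\omega\models c$ if $\omega$ has the values recorded in $c$. For $\omega\sqsupseteq v$,
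\begin{equation}
\label{eq:Z}
Z(\omega)=\frac1A\sum_c\rho(c)\one\{\omega\models c\}.
\end{equation}
Given the state, the table and the run have joint law
\[
P(\omega,c)=\nu_v(\omega)\rho(c)\one\{\omega\models c\}/A.
\]
Its first marginal is $Z\nu_v$. Call its second marginal $\mu$. Let $\omega\circ c$ be the table obtained by overwriting the cells of $F(c)$ with the values recorded in $c$. Because $\nu_v$ is a product measure,
\begin{equation}
\label{eq:plant}
W\sim\nu_v\text{ and }c\sim\mu\text{ independent}\quad\Longrightarrow\quad(W\circ c,\,c)\sim P.
\end{equation}
Because the state is light, every fixed set $F$ of at most $T$ cells satisfies
\begin{equation}
\label{eq:light}
\mu\bigl(F(c)\cap F\ne\varnothing\bigr)\le T\eta.
\end{equation}

Put $z(c):=e^{s_t(c)}/A$. Call a pair $(\omega,c)$ \emph{accurate} if $|\log Z(\omega)-\log z(c)|\le\xi$, and let $\delta_{p,v}$ be the $P$-probability of an inaccurate pair. Averaging $\delta_{p,v}$ over the light states at time $t$, and then summing over $t$, gives at most $\delta$.

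\begin{lemma}
\label{lem:plant}
Let $m\ge1$ be an integer, let $b\ge1$, and let $\gamma\in(0,1)$. Draw $W\sim\nu_v$ and $c_0,\dots,c_m\sim\mu$ independently, and put $X_i:=Z(W\circ c_i)$. Outside an event of probability at most
\[
(m+1)^2\bigl((e^\xi b)^m\delta_{p,v}+2T\eta/\gamma\bigr),
\]
the following holds. If $z(c_i)\le b$ for all $i$, then every pair $(W\circ c_i,c_i)$ is accurate and
\begin{equation}
\label{eq:key}
(1-\gamma)\sum_{i=0}^mX_i\le e^{2\xi}\min_iX_i+mZ(W).
\end{equation}
\end{lemma}

\begin{proof}
We first show that the reports stay accurate under repeated planting. Put $\bar b:=e^\xi b$, $W_0:=W$, and $W_{i+1}:=W_i\circ c_i$. Let $G_i$ be the event that, for every $l<i$, we have $z(c_l)\le b$ and the pair $(W_{l+1},c_l)$ is accurate. We claim that
\[
\Pr(W_i=\omega,\ G_i)\le\bar b^{\,i}\nu_v(\omega)\qquad\text{for every }\omega.
\]
This holds for $i=0$. Suppose it holds for $i$. The run $c_i$ is independent of $(W_i,G_i)$, so \eqref{eq:plant} gives
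\begin{equation}
\label{eq:dominate}
\Pr(W_{i+1}=\omega,\ c_i=c,\ G_i)\le\bar b^{\,i}P(\omega,c).
\end{equation}
On $G_{i+1}$ we have $Z(W_{i+1})\le\bar b$. Summing \eqref{eq:dominate} over $c$ therefore bounds $\Pr(W_{i+1}=\omega,\ G_{i+1})$ by $\bar b^{\,i}Z(\omega)\one\{Z(\omega)\le\bar b\}\nu_v(\omega)$, which proves the claim.

By \eqref{eq:dominate}, the probability that $G_i$ holds and $(W_{i+1},c_i)$ is inaccurate is at most $\bar b^{\,i}\delta_{p,v}$. Apply this to all $m+1$ steps in each of the $m+1$ cyclic orders of the runs. Outside probability $(m+1)^2\bar b^{\,m}\delta_{p,v}$, if all $z(c_i)\le b$, then every step in every one of these orders is accurate.

By \eqref{eq:light}, the sets $F(c_i)$ are pairwise disjoint outside probability $(m+1)^2T\eta$. All orders then end in the same table $W^*$. Each run comes first in one order and last in another. Hence $(W\circ c_i,c_i)$ is accurate, and
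\begin{equation}
\label{eq:upper}
Z(W^*)\le e^\xi z(c_i)\le e^{2\xi}X_i\qquad\text{for every }i.
\end{equation}

We next bound $Z(W^*)$ from below. For a run $c'$, let $J(c')$ be the set of indices $i$ such that $W\circ c_i\models c'$ and $F(c')$ avoids $F(c_l)$ for every $l\ne i$. Put
\[
X_i':=\frac1A\sum_{c'}\rho(c')\one\{i\in J(c')\}\le X_i.
\]
By \eqref{eq:Z} and \eqref{eq:light}, $\E[X_i-X_i'\mid W,c_i]\le mT\eta X_i$. Markov's inequality shows that $X_i'\ge(1-\gamma)X_i$ for all $i$, outside probability $(m+1)mT\eta/\gamma$.

If $i\in J(c')$, then $W^*$ agrees with $W\circ c_i$ on $F(c')$, so $W^*\models c'$. If $|J(c')|\ge2$, then $F(c')$ avoids all the planted cells, so also $W\models c'$. Consequently
\[
|J(c')|\le\one\{W^*\models c'\}+m\one\{W\models c'\}.
\]
Multiplying by $\rho(c')/A$ and summing gives $\sum_iX_i'\le Z(W^*)+mZ(W)$. Together with \eqref{eq:upper}, this proves \eqref{eq:key}. The three exceptional probabilities sum to at most the stated bound.
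\end{proof}

\subsection{The excluded interval}

Define
\[
\zeta:=k+1-e^{2\xi}\in(0,1],\qquad\Lambda:=4ke^\xi/\zeta,\qquad B:=e^\xi\Lambda.
\]

\begin{lemma}
\label{lem:gap}
Let $b\ge\Lambda$. At every light state with $\mu(z\le b)\ge1/2$,
\[
\mu(\Lambda<z\le b)\le C\bigl(b^k\delta_{p,v}+T\eta\bigr).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:plant} with $m=k$ and $\gamma=\zeta/(2k+2)$. Since $\sum_iX_i\ge\max_iX_i+k\min_iX_i$,
\[
\sum_iX_i-e^{2\xi}\min_iX_i\ge\max_iX_i-(1-\zeta)\min_iX_i\ge\zeta\max_iX_i.
\]
Also $\gamma\sum_iX_i\le(\zeta/2)\max_iX_i$. So \eqref{eq:key} implies $X_0\le(2k/\zeta)Z(W)$. If moreover $Z(W)\le2$ and $(W\circ c_0,c_0)$ is accurate, then $z(c_0)\le\Lambda$. It follows that the event
\[
\{\Lambda<z(c_0)\le b\}\cap\{z(c_1),\dots,z(c_k)\le b\}\cap\{Z(W)\le2\}
\]
lies inside the exceptional event of Lemma~\ref{lem:plant}. By independence and $\E Z(W)=1$, its probability is at least $2^{-k-1}\mu(\Lambda<z\le b)$.
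\end{proof}

\subsection{Proof of Theorem~\ref{thm:tracking}}

\paragraph{The bound along the rollout.}
Put $z_t:=e^{s_t}/A_\omega(Y_{\le t})$, so that $z_0=Z_0=1$, and set $b:=e^{2\xi}\Lambda/\kappa$. Let $\mathcal E$ be the event that the conclusions of Lemma~\ref{lem:basic} hold and no prefix is misreported. Then $\Pr(\mathcal E^c)\le3\eps^2$. On $\mathcal E$ we have $z_t\le e^{2\xi}z_{t-1}/\kappa$, and hence
\begin{equation}
\label{eq:step}
z_{t-1}\le\Lambda\quad\Longrightarrow\quad z_t\le b.
\end{equation}

Let $\sigma$ be the first $t\in\{1,\dots,H\}$ with $\Pr(z_t>b\mid\mathcal F_t)>1/2$, and let $\sigma=\infty$ if there is none. This is a stopping time. Let $\mathcal J$ be the event that, for some $1\le t\le H$ with $t<\sigma$, the state at time $t$ is light and $\Lambda<z_t\le b$. Lemma~\ref{lem:gap} applies at every light state before $\sigma$. Summing over $t$ and using the hypothesis on $\delta$ gives
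\[
\Pr(\mathcal J)\le C(b^k\delta+HT\eta)\le C\eps^2.
\]
On $\mathcal E\setminus\mathcal J$, induction with \eqref{eq:step} shows that $z_t\le\Lambda$ for all $t<\sigma$, and that $z_\sigma\le b$ if $\sigma$ is finite. By the definition of $\sigma$,
\[
\tfrac12\Pr(\sigma<\infty)\le\Pr(\sigma<\infty,\ z_\sigma>b)\le\Pr(\mathcal E^c\cup\mathcal J)\le C\eps^2.
\]
Therefore
\begin{equation}
\label{eq:tracked}
\Pr\bigl(\mathcal E\text{ holds and }z_t\le\Lambda\text{ for all }t\le H\bigr)\ge1-C\eps^2.
\end{equation}
On this event $Z_t\le e^\xi\Lambda=B$ for all $t$, which is the first assertion.

\paragraph{The bound at the last token.}
Set $m:=\max\{1,\lfloor\log(1/\eps)/\log(8B)\rfloor\}$. Then $(8B)^m\le C/\eps$ and $1/m\le C/\log(1/\eps)$. Call a state at time $H$ \emph{regular} if it is light and $\mu(z\le\Lambda)\ge1/2$. By \eqref{eq:tracked} and Markov's inequality, the final state is regular with probability at least $1-C\eps^2$.

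At a regular state, apply Lemma~\ref{lem:plant} with this $m$, with $\Lambda$ in place of $b$, and with $\gamma=\eps^2$. Condition on the event that all $z(c_i)\le\Lambda$. This event is independent of $W$ and has probability at least $2^{-m-1}$. Since $(m+1)^2\le4^m$, the exceptional event has conditional probability at most
\[
2\cdot8^m\bigl(B^m\delta_{p,v}+2\eps^3\bigr)\le C\bigl(\delta_{p,v}/\eps+\eps^2\bigr).
\]
Outside it, every $X_i$ is at most $B$. Let $\bar X$ be their average. Then \eqref{eq:key} gives $(1-\eps^2)(m+1)\bar X\le e^{2\xi}\bar X+mZ(W)$, so
\[
\bar X\le Z(W)+B\Bigl(\frac{e^{2\xi}-1}{m}+2\eps^2\Bigr)\le Z(W)+C\Delta.
\]
Now take the conditional expectation of the average of the variables $\min(X_i,B)$. By symmetry and $\E Z(W)=1$,
\[
\E\bigl[\min(X_0,B)\mid z(c_0)\le\Lambda\bigr]\le1+C\Delta+C\delta_{p,v}/\eps.
\]
By \eqref{eq:plant}, the left side is the expectation of $\min(Z_H,B)$ given the state and the event $z_H\le\Lambda$. Average over regular states, using $\delta/\eps\le\eps^3$. Irregular states and the event $z_H>\Lambda$ together contribute at most $CB\eps^2$. This proves the second assertion. \qed

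\section{Proofs for Section~\ref{sec:reset}}

\subsection{Electrical facts}

We use the following facts from \cite[Chapter~2]{LP}. Consider a finite connected network with source $o$ and sink $\partial$. Let $V$ be the voltage of the unit current from $o$ to $\partial$, normalized by $V(\partial)=0$. Put $R:=V(o)$, and let $\pi(x)$ be the sum of the conductances at $x$. The energy of a flow is the sum over edges of the squared flow divided by the conductance.
\begin{enumerate}
\item[(E1)] We have $0\le V\le R$. The unit current has energy $R$, and every unit flow from $o$ to $\partial$ has energy at least $R$.
\item[(E2)] The random walk from $o$, stopped at $\partial$, visits each $x\ne\partial$ an expected $\pi(x)V(x)$ times. Its expected net number of crossings of an edge equals the current on that edge.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:reset}}

Each step of the walk needs at most $K+1$ estimates. The cost is therefore at most $\lceil H^3/\eps^3\rceil(K+1)L=O(KH^4T^2/\eps^{10})$.

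To bound the error, fix $\omega$ and drop it from the subscripts. Expectations below are over $\omega$. Since $\nu$ has full support, $A(p)=0$ means that no table extending $v_p$ can produce $p$. In that case $M(p)=0$, and $A$ vanishes on all descendants of $p$. So the prefixes with $A(p)>0$ form a rooted subtree that contains the support of $M$. Together with $\partial$ they form a connected network, to which we restrict attention.

Send a unit current from the root to $\partial$, and let $\theta(y)=\lambda A(y)V(y)\ge0$ be the current from $y$ into $\partial$. By conservation of flow, $\theta$ is a probability distribution on responses, and its prefix probability $\theta(p)$ is the current entering $p$. We compare $\theta$ first with $M$ and then with $\widehat M$.

\paragraph{The current is close to $M$.}
Let $G$ be the set of responses $y$ in the support of $M$ such that $M(p)\le BA(p)$ for every prefix $p$ of $y$, including $y$ itself. Put
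\[
\beta:=1-M(G),\qquad U:=\sum_{y\in G}\frac{M(y)^2}{A(y)}\le B,\qquad S_t:=\sum_{p\in\Sigma^t}A(p).
\]
Theorem~\ref{thm:tracking} and \eqref{eq:mean} give
\begin{equation}
\label{eq:moments}
\E\beta\le C\eps^2,\qquad\E U\le1+C\Delta,\qquad\E S_t=1.
\end{equation}

Suppose that $\beta\le1/2$. The distribution $\phi:=M(\cdot\mid G)$ defines a unit flow, and $\phi(p)\le2BA(p)$ for every $p$. Each level of the tree thus contributes at most $2B$ to its energy. The edges into the sink contribute $U/(\lambda(1-\beta)^2)$. By (E1) and the bound $(1-\beta)^{-2}\le1+6\beta$,
\begin{equation}
\label{eq:energy}
\sum_y\frac{\theta(y)^2}{A(y)}\le\lambda R\le2B\eps^2+U+6B\beta.
\end{equation}
In particular, $R\le CH/\eps^2$.

For a nonnegative function $\psi$ on the responses of the network, define
\[
\chi(\psi):=\sum_y\frac{(\psi(y)-A(y))^2}{A(y)}=\sum_y\frac{\psi(y)^2}{A(y)}-2\sum_y\psi(y)+S_H.
\]
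By Cauchy--Schwarz, $\sum_y|\psi(y)-A(y)|\le\sqrt{S_H\chi(\psi)}$. For every table, $\chi(M\one_G)=U-2+2\beta+S_H$, and this has expectation at most $C\Delta$ by \eqref{eq:moments}. When $\beta\le1/2$, \eqref{eq:energy} gives $\chi(\theta)\le\chi(M\one_G)+C(\eps^2+\beta)$. The triangle inequality and a second use of Cauchy--Schwarz now yield
\[
\E\TV(M,\theta)\le\Pr(\beta>\tfrac12)+\E\beta+\sqrt{\E\chi(M\one_G)}+\sqrt{\E\bigl[\chi(\theta)\one\{\beta\le\tfrac12\}\bigr]}\le C\sqrt\Delta.
\]

\paragraph{The algorithm samples the current.}
Let $p\in\Sigma^{<H}$ satisfy $\theta(p)>0$. In the subnetwork that Algorithm~\ref{alg:reset} uses at $p$, the function $V/\theta(p)$ is harmonic away from $p$ and $\partial$, and it sends one unit of current out of $p$. It is therefore the voltage of the unit current in that subnetwork. By (E2), the walk without a step limit enters $\partial$ from a descendant $y$ with probability $\theta(y)/\theta(p)$. So it returns $a$ with probability $\theta(pa)/\theta(p)$, and $H$ successive calls from the root sample exactly from $\theta$.

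By (E1) and (E2), the walk from $p$ has expected length at most $R\sum_x\pi(x)/\theta(p)$, where $x$ ranges over $p$ and its descendants and $\pi$ refers to the full network. Put $S:=S_1+\dots+S_H$, so that $\sum_{x\ne\partial}\pi(x)=2S+\lambda S_H\le3S$. Weight each $p$ by $\theta(p)$ and sum over the $H$ levels. The expected total length of the $H$ walks is then at most $3HRS$.

The step limit changes the response only if this total exceeds $H^3/\eps^3$. When $\beta\le1/2$, Markov's inequality gives
\[
\TV(\theta,\widehat M)\le\frac{3HRS\,\eps^3}{H^3}\le\frac{C\eps S}{H}.
\]
Since $\E S=H$ and $\Pr(\beta>1/2)\le C\eps^2$, we obtain $\E\TV(\theta,\widehat M)\le C\eps$. The total error is at most $C\sqrt\Delta$, which gives the stated bound.

For $\xi\le1/4$ we have $k=1$ and $\zeta\ge2-\sqrt e$, so all the constants in this proof and in that of Theorem~\ref{thm:tracking} are uniformly bounded. \qed

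\section{Proofs for Section~\ref{sec:sharp}}

We use the multiplicative Chernoff bound, together with the fact that a binomial variable $X$ satisfies $\Pr(X\ge r)\le(\E X)^r$ for every integer $r\ge1$. To specify the reports, we give the value $e^{s_t}$ at each prefix.

\subsection{Proof of Theorem~\ref{thm:lower}}

Constants in this proof depend on $\xi$ and $\alpha$. Put
\[
\gamma:=\frac{1-e^{-\xi}}2,\qquad r:=\lceil3(\alpha+1)k+3\rceil,\qquad h:=\lceil\log_2(2r/\gamma)\rceil,\qquad N:=n-d+1.
\]
Then $[1-\gamma,1+2\gamma]\subseteq[e^{-\xi},e^\xi]$. For large $H$ we have $d\ge1$ and $N\ge H/5$. Before padding, a response has at most $4n\le H$ tokens.

To bound the misreport rate, condition on the program's secret $x$, its cell, and its remaining coins. This fixes the response, and the other cells keep their independent prior laws. For each prefix $p$, the number $2^nM_\omega(p)$ is the sum over secrets $x'$ of the probability that $x'$ produces $p$. There are three kinds of prefix.

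\paragraph{Inside the bucket.}
For $t\le n-j$, report $2^{-t}$. Here $2^nM_\omega(p)$ is distributed as $1+\Bin(2^n-1,2^{-t})$, and $2^{n-t}\ge2^j\ge\sqrt H/2$. The report is within tolerance except with probability $e^{-\Omega(\sqrt H)}$.

\paragraph{Before a flag.}
Suppose $p$ ends in round $i$ and contains no flag. Put $q_i:=\Pr(\tau\ge i+d)\ge1/2$, and report $2^{-n-i}\,2^jq_i$. A secret $x'$ in the printed bucket produces $p$ with probability
\[
\begin{cases}
\text{exactly }2^{-i},&\text{if }\tau(x')\ge i+d,\\
\text{at most }2^{d-i},&\text{if }i\le\tau(x')<i+d,\\
0,&\text{if }\tau(x')<i.
\end{cases}
\]
The number of secrets of the first type is $\Bin(2^n-1,2^{j-n}q_i)$, plus possibly one for $x$. It lies within a factor $1\pm\gamma$ of $2^jq_i$ except with probability $e^{-\Omega(\sqrt H)}$.

The number of secrets of the second type other than $x$ is binomial with mean at most $2^jd/(2N)\le H^{-1/3}$. Outside probability $H^{-r/3}$, there are at most $r$ secrets of this type, counting $x$. They then contribute at most $r2^{d-i}\le\gamma2^{j-i}q_i$. So the ratio of $M_\omega(p)$ to the report lies in $[1-\gamma,1+2\gamma]$.

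If no flag is ever printed, the padding does not change the probability of the prefix. We keep the last report, and the same bound applies.

\paragraph{From the flag on.}
Suppose $p$ contains the flag, printed in round $\tau=\tau(x)$, followed by $i$ bits of $x$, where $0\le i\le n$. Padded prefixes count as $i=n$. A secret can produce $p$ exactly when its cell equals that of $x$ in all four fields and its first $i$ bits agree with those of $x$. Each such secret does so with probability $2^{d-\tau}$. Hence
\[
M_\omega(p)=2^{d-\tau-n}(1+X_i),\qquad
X_i\sim\Bin\Bigl(2^{n-i}-1,\ \frac{2^{j-n-d}}{2N(K-1)}\Bigr).
\]
We have $X_n=0$ and $\E X_i\le2^{-i}\lambda_0$, where $\lambda_0:=2^h/(2N(K-1))\le C/(KH)$.

Report $e^\xi2^{d-\tau-n}$. This is within tolerance exactly when $1+X_i\le e^{2\xi}$, that is, when $X_i<k$. The expected number of misreports from the flag on is at most $\sum_{i\ge0}(2^{-i}\lambda_0)^k\le2\lambda_0^k$.

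None of the reports needs a further read. Adding the three cases and using $K\le H^\alpha$ gives
\[
\delta\le He^{-\Omega(\sqrt H)}+H^{1-r/3}+2\lambda_0^k\le C(KH)^{-k}.
\]

\paragraph{Resets invert the bucket map.}
Call a response \emph{valid} if it begins with a bucket $u$ and its first flag is followed by a string $x$ with $u(x)=u$. The $M_\omega$-probability of a valid response has expectation $1/2$.

Suppose a reset implementation has cost $Q$ and error at most $1/5$. Draw $u^*$ uniformly from $\{0,1\}^{n-j}$, independently of $\omega$, and complete it by successive calls. The total variation distance between the resulting law and $\widehat M_\omega$ equals the distance between the uniform law and the bucket marginal of $\widehat M_\omega$.

Each bucket size has mean $2^j$ and variance at most $2^j$. So the bucket marginal of $M_\omega$ is at expected distance at most $2^{-j/2}$ from uniform. By the triangle inequality, the completion is valid with probability at least
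\[
\tfrac12-2\cdot\tfrac15-2^{-j/2}\ge\tfrac1{20}
\]
for large $H$. A valid completion names a cell whose bucket is $u^*$. An algorithm that reads at most $HQ$ cells names such a cell with probability at most $(HQ+1)2^{j-n}$. Therefore $HQ+1\ge2^{n-j}/20$, which gives $Q\ge2^{H/5}$ for large $H$. \qed

\subsection{Proof of Proposition~\ref{prop:residual}}

Let $2^j$ be the least power of two that is at least $C_0\log(1/\delta_0)$, for a large constant $C_0=C_0(\xi)$. Then $2^j=O(H)$. Take $2^{H+j}$ cells, each uniform on $\{0,1\}^H$. The program prints the contents of a uniformly chosen cell and reports $2^{-t}$ at time $t$. As in the first case above, the Chernoff bound gives $\delta\le He^{-\Omega(2^j)}$. This is at most $\delta_0$ for large $C_0$, because $H\le1/\delta_0$.

Fix $p\in\{0,1\}^{H-1}$. Let $N_0$ and $N_1$ count the cells equal to $p0$ and $p1$, and put $N:=N_0+N_1$, $D:=N_1-N_0$, and $w:=2^{j+1}$. Then $\E D^2=w$ and $\E D^4\le w+3w^2\le4w^2$. H\"older's inequality gives $\E|D|\ge(\E D^2)^{3/2}/(\E D^4)^{1/2}\ge\sqrt w/2$. Moreover,
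\begin{equation}
\label{eq:last}
\bigl|N_1-N\widehat M_\omega(1\mid p)\bigr|\ge\frac{|D|}2-\operatorname{sgn}(D)\,N\Bigl(\widehat M_\omega(1\mid p)-\frac12\Bigr).
\end{equation}

Fix the coins of the implementation on input $p$. Let $\mathcal H$ be the event that it reads a cell equal to $p0$ or $p1$. Then $\Pr(\mathcal H)\le2^{H/2}2^{1-H}$. Exchanging the values $p0$ and $p1$ throughout the table preserves the law of the table, the count $N$, and the event $\mathcal H$. It negates $D$, and outside $\mathcal H$ it preserves the output. The contributions outside $\mathcal H$ therefore cancel. After averaging over the coins, the subtracted term in \eqref{eq:last} has expectation at most
\[
\sqrt{\E N^2\cdot2^{1-H/2}}=O(w2^{-H/4})=o(1).
\]
Sum \eqref{eq:last} over the $2^{H-1}$ prefixes $p$ and divide by $2^{H+j}$. By \eqref{eq:conditional},
\[
2\,\E\TV(M_\omega,\widehat M_\omega)\ge\frac{\sqrt w/4-o(1)}{w}=\Omega\Bigl(\frac1{\sqrt{\log(1/\delta_0)}}\Bigr).
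\]
This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:score}}

Keep only the bucket field of Definition~\ref{def:flag}. The program draws $x$ uniformly and prints $u(x)$, then $x$, then zeros. A response of the form $u\,x\,0\cdots0$ has probability $2^{-n}\one\{u(x)=u\}$, which one read determines. Every other response has probability zero. The inversion argument in the proof of Theorem~\ref{thm:lower} applies, with the responses of positive probability taken as the valid ones. \qed

\end{document}
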